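\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\bd}{\mathbf{d}}

\title{\textbf{Interpolated Quantile Estimation Beyond the Normal Limit: Expansions Uniform from Quantiles to the Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a quadratic term with weight $h\ge0$ to the quantile loss gives estimators that run from a sample quantile to the sample mean. Maanan, Dermoune and El Ghini proved that they are asymptotically normal for each fixed $h$. We obtain an expansion of their law of any order $r\ge0$, with error $o(n^{-r/2})$ in total variation, uniformly over all $h\ge0$. The case $r=0$ strengthens the known theorem under weaker hypotheses.

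In general, no Edgeworth series with polynomial terms has this uniformity. At $h\asymp n^{-1/2}$ the law carries an oscillating term of order $n^{-1/2}$, which we compute. We also determine when the polynomial series becomes valid. For $r\ge2$ this happens at an explicit multiple of $\sqrt{\log n/n}$.

The expansion requires $r+2$ moments and an $L_1$ Taylor expansion of order $r$ of the distribution at the target point. We prove that the second condition is necessary and that the exponent in the first cannot be lowered.
\end{abstract}

\section{Introduction}

Sample quantiles resist outliers, whereas the sample mean is efficient for Gaussian data \citep{Huber1981}. The two also differ in the fine structure of their sampling laws. A quantile is determined by a binomial count, which lives on a lattice. The mean of continuous data has no lattice structure. A family of estimators that joins the two has to pass from one behaviour to the other.

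Throughout, $Y_1,\dots,Y_n$ are independent copies of a variable $Y$ with continuous distribution function $F$, mean $m$ and finite variance. Their average is $\bar Y$ and their empirical distribution function is $\hat F$.

\paragraph{The interpolated family.}
\citet{Maanan2025} study
\[
\hat q(z,h)=\arg\min_{x\in\R}\ \sum_{i=1}^n\Bigl\{|x-Y_i|+z(x-Y_i)+\frac h2(x-Y_i)^2\Bigr\},\qquad h\ge0 .
\]
This is the sample quantile of order $(1-z)/2$ at $h=0$, and it tends to $\bar Y$ as $h\to\infty$. Let $q=q(z,h)$ be the population minimiser. Their main theorem assumes a continuous positive density near $q$, with value $f$ at $q$, and states that for \emph{fixed} $(z,h)$
\begin{equation}\label{eq:known}
\sqrt n\,\bigl(\hat q(z,h)-q\bigr)\xrightarrow{d}\mathcal N\Bigl(0,\frac{B}{(2f+h)^2}\Bigr),
\qquad B=\Var\bigl(\sgn(q-Y)+h(q-Y)\bigr).
\end{equation}
This gives no error bound, and it does not allow $h$ to depend on $n$.

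\paragraph{The transition at small $h$.}
At $h=0$ the rank of $\hat q$ in the sample is deterministic. For small $h>0$ it fluctuates by about $h\sqrt n$. The discreteness of the rank is therefore averaged out when $h\sqrt n$ is large, and only partly averaged out when $h\sqrt n$ is of order one. We give a single expansion that covers the quantile, this transition, every fixed $h$, and the limit $h\to\infty$.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item An expansion of every order in total variation, uniform in $h\in[0,\infty)$ and in the target $q$ over compact sets (Theorem~\ref{thm:main}).
\item A closed form for the first correction, including its oscillating part (Theorem~\ref{thm:first}).
\item A proof that polynomial corrections fail at $h\asymp n^{-1/2}$, and the exact threshold beyond which they suffice (Theorem~\ref{thm:threshold}).
\item A converse: at every order our smoothness condition is necessary, and our moment exponent is the smallest possible (Theorem~\ref{thm:converse}).
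\end{enumerate}

Section~\ref{sec:family} fixes notation and reviews earlier work. Section~\ref{sec:exp} states the theorems. Section~\ref{sec:geometry} interprets them in the $(z,h)$-plane, Section~\ref{sec:examples} treats the Gaussian and Laplace laws, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{The Estimator Family}\label{sec:family}

\subsection{Score Function and Parametrisation}

The score is $\psi(u)=\sgn(u)+z+hu$. We take the smallest minimiser,
\begin{equation}\label{eq:def}
\hat q=\hat q(z,h)=\inf\{x:\ 2\hat F(x)-1+z+h(x-\bar Y)\ge0\};
\end{equation}
for $h>0$ there is no other. It is convenient to index the family by the target $q$ and by $h$, so that
\begin{equation}\label{eq:line}
\tau=F(q),\qquad z=1-2\tau+h(m-q).
\end{equation}
For fixed $q$, these are the constant-quantile lines of \citet{Maanan2025}. We do not require $|z|<1$.

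\subsection{Constants and Periodic Functions}

Suppose that $f=F'(q)$ exists and is positive. Put
\[
a=\tau(1-\tau),\qquad \kappa=\E\bigl[(m-Y)\one\{Y\le q\}\bigr],\qquad \Delta=a\Var(Y)-\kappa^2 .
\]
Since $Y$ is not an affine function of an indicator, the Cauchy--Schwarz inequality gives $\Delta>0$. The standardised estimator is
\[
T_n=\frac{\sqrt n\,(\hat q-q)}{\sigma},\qquad
\sigma=\frac{\sqrt B}{2f+h},\qquad B=4a+4h\kappa+h^2\Var(Y).
\]
Two further quantities govern the transition:
\begin{equation}\label{eq:lambda}
\lambda=h\sqrt{\frac{n\Delta}{B}},\qquad
\omega=\frac{2(f\kappa-a)+h\bigl(f\Var(Y)-\kappa\bigr)}{(2f+h)\sqrt\Delta}.
\end{equation}
As $h$ ranges over $[0,\infty)$, the numbers $\sigma$, $1/\sigma$ and $\omega$ stay bounded, and $\lambda\asymp\sqrt n\,h/(1+h)$.

Let $\langle x\rangle=x-\lceil x\rceil+1\in(0,1]$, and let $b_i(x)$ be the $i$th Bernoulli polynomial evaluated at $\langle x\rangle$. For $i\ge1$, $b_i$ has period one and mean zero, and $b_1(x)=\langle x\rangle-\frac12$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Set $\Theta_\lambda(x)=\E\,b_1(x+\lambda Z)$. Then $\Theta_0=b_1$, and
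\begin{equation}\label{eq:theta}
\Theta_\lambda(x)=-\sum_{k\ge1}\frac{\sin(2\pi kx)}{\pi k}\,e^{-2\pi^2k^2\lambda^2}\qquad(\lambda>0).
\end{equation}
We write $\Law(T)$ for the law of $T$ and $\|\cdot\|$ for the total variation norm. An integrable function is identified with the signed measure of which it is the density.

\paragraph{Connection to related work.}
Mixtures of absolute and squared loss are studied at length by \citet{Dodge2000}. \citet{Maanan2026} extend \eqref{eq:known} to Huber and bisquare penalties, still at the level of asymptotic normality. For a fixed convex loss, \citet{Ferger2025} gives necessary and sufficient conditions for weak convergence of the minimiser. \citet{Bentkus1997} prove Berry--Esseen bounds for M-estimators.

Expansions in total variation are known at the two ends of the family: see \citet{Reiss1976} for sample quantiles and \citet{Bally2016} for means. \citet{BabuSingh1989a} and \citet{Babu1991} treat a fixed smooth function of lattice and non-lattice averages. The sawtooth correction for lattice sums is due to \citet{Esseen1945}, and \citet{BabuSingh1989b} remove it by adding suitable independent noise. \citet{Gotze2021} find an oscillating term of theta-function type for a fixed discrete non-lattice law. To our knowledge, the uniform expansion, the threshold and the converse below are new.

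Several of our tools are classical. Lemma~\ref{lem:local} is a uniform mixed local expansion, proved by the Fourier method of \citet{BR1976} after splitting off a bounded density. Lemma~\ref{lem:exact} is in the spirit of the exact density formula of \citet{Skovgaard1990}, with an additional part caused by the jump of $\psi$. Condition (A2) is the $L_1$ differentiability of \citet{CZ1961}, written for measures. The comparison of sample sizes $n$ and $4n$ in Appendix~\ref{app:converse} is a device of Smirnov, also used by \citet{Ferger2025}.

\section{Asymptotic Expansions}\label{sec:exp}

\subsection*{Regularity Assumptions}

Fix an integer $r\ge0$ and a non-empty compact set $K$ of targets, possibly a single point.
\begin{itemize}
\item[(A1)] $F$ is continuous and $\E|Y|^{r+2}<\infty$.
\item[(A2)] There are polynomials $f_q$, $q\in K$, of degree at most $r$, with bounded coefficients and $\inf_{q\in K}f_q(0)>0$, such that
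\[
\sup_{q\in K}\int_{q-\delta}^{q+\delta}\bigl|dF(x)-f_q(x-q)\,dx\bigr|=o(\delta^{r+1})\qquad(\delta\downarrow0).
\]
\end{itemize}
Under (A2), $f=F'(q)=f_q(0)$. The condition holds whenever $F$ has a positive $C^r$ density near $K$. For $r=0$ and $K=\{q\}$, it says that $q$ is a Lebesgue point of $dF$ with positive density, which is weaker than the hypothesis of \eqref{eq:known}.

\subsection{Uniform Expansion for the Interpolated Quantile Estimator}

\begin{theorem}[Expansion uniform in $h$]\label{thm:main}
Assume (A1)--(A2). There are polynomials $P_j(t)$ and $R_{ji}(t,v)$, $1\le i\le j\le r$, whose degrees are bounded in terms of $r$ and whose coefficients are independent of $n$ and bounded over $(q,h)\in K\times[0,\infty)$, with the following property. If
\begin{align*}
W_{j,n}(t)&=\sum_{i=1}^j\E\Bigl[R_{ji}(t,Z)\,b_i\bigl(n\tau+\lambda(\omega t+Z)\bigr)\Bigr],\\
\varphi_n(t)&=\varphi(t)\Bigl[1+\sum_{j=1}^r n^{-j/2}\bigl(P_j(t)+W_{j,n}(t)\bigr)\Bigr],
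\end{align*}
then
\begin{equation}\label{eq:main}
\sup_{q\in K}\ \sup_{h\ge0}\ \bigl\|\Law(T_n)-\varphi_n\bigr\|=o(n^{-r/2}).
\end{equation}
Moreover, for a constant $C$ independent of $n,q,h,t$,
\begin{equation}\label{eq:damp}
|W_{j,n}(t)|\le C(1+|t|)^C(1+\lambda)^Ce^{-2\pi^2\lambda^2}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, constructs the polynomials by a finite Taylor expansion. They do not depend on the choice of $r\ge j$.

\medskip\noindent\textbf{Remark.}
At $h=0$, $W_{j,n}$ is a polynomial in $t$ and $\langle n\tau\rangle$, and we recover an expansion for sample quantiles of the type found by \citet{Reiss1976}. For fixed $h>0$, $W_{j,n}$ is exponentially small, and what remains is the polynomial series
\[
\varphi_n^0(t)=\varphi(t)\Bigl[1+\sum_{j=1}^rn^{-j/2}P_j(t)\Bigr].
\]

\begin{corollary}[Uniform CLT in total variation]\label{cor:clt}
If (A1)--(A2) hold with $r=0$, then
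\[
\sup_{q\in K}\ \sup_{h\ge0}\ \sup_{A\ \mathrm{Borel}}\bigl|P(T_n\in A)-P(Z\in A)\bigr|\longrightarrow0 .
\]
If they hold with $r=1$, the supremum is $O(n^{-1/2})$.
\end{corollary}

\subsection{Closed Form of the First Correction}

\begin{theorem}[One-term expansion]\label{thm:first}
Assume (A1)--(A2) with $r=1$, and write $f'=f_q'(0)$. Let
\begin{align*}
Q(t)&=\frac{\E\,\psi(q-Y)^3}{6B^{3/2}}\,(t^2-1)+\sigma\Bigl(\frac{f'}{2f+h}-\frac{2fz}{B}\Bigr)t^2,\\
\Phi_n(t)&=\Phi(t)+\frac{\varphi(t)}{\sqrt n}\Bigl[Q(t)+\frac{2}{\sqrt B}\,\Theta_\lambda(n\tau+\lambda\omega t)\Bigr].
\end{align*}
Then $\sup_{q\in K}\sup_{h\ge0}\|\Law(T_n)-\Phi_n'\|=o(n^{-1/2})$. If the assumptions hold with $r=2$, the error is $O(n^{-1})$.
\end{theorem}

\noindent\textbf{Remark.}
Since $Q$ is even, it cancels from two-sided probabilities. The oscillating term need not cancel:
\[
P(|T_n|\le t)=2\Phi(t)-1+\frac{2\varphi(t)}{\sqrt{nB}}\bigl[\Theta_\lambda(n\tau+\lambda\omega t)-\Theta_\lambda(n\tau-\lambda\omega t)\bigr]+o(n^{-1/2}).
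\]
The bracket is zero at $h=0$ and exponentially small for fixed $h>0$. No analysis at fixed $h$ can detect it.

\subsection{The Threshold for Polynomial Expansions}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Assume (A1)--(A2) with $r\ge1$, and $\inf_{q\in K}|f\kappa-a|>0$. Let $q_n\in K$, let $\liminf\sqrt n\,h_n>0$, and evaluate all quantities at $(q_n,h_n)$.
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt n\,h_n$ is bounded, then for every $d$
\[
\liminf_{n\to\infty}\ \sqrt n\,\inf_{\deg U\le d}\|\Law(T_n)-\varphi U\|>0,
\]
where $U$ ranges over polynomials.
\item We have $\|\Law(T_n)-\varphi_n^0\|=o(n^{-r/2})$ if and only if $\lambda e^{-2\pi^2\lambda^2}=o(n^{-(r-1)/2})$.
\item For fixed $q$ and $h_n=h_0\sqrt{\log n/n}$ with $h_0>0$, the condition in (b) is equivalent to
\[
h_0>\frac1\pi\sqrt{\frac{(r-1)\,a}{\Delta}} .
\]
\end{enumerate}
\end{theorem}

For $r=1$, the condition in (b) is $\sqrt n\,h_n\to\infty$. The meaning of $f\kappa\ne a$ is explained in Section~\ref{sec:geometry}.

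\subsection{Necessity of the Assumptions}

\begin{theorem}[Converse]\label{thm:converse}
Let $F$ be continuous and not purely singular, with finite variance and a positive derivative at $q$. Let $r\ge0$ and $K=\{q\}$. If $\E|Y|^{r+2}<\infty$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition (A2) holds.
\item The conclusion of Theorem~\ref{thm:main} holds.
\item For some fixed $h>0$ there are polynomials $\tilde P_1,\dots,\tilde P_r$, independent of $n$, such that
\[
\Bigl\|\Law(T_n)-\varphi\Bigl(1+\sum_{j=1}^rn^{-j/2}\tilde P_j\Bigr)\Bigr\|=o(n^{-r/2}).
\]
\end{enumerate}
Without the assumption $\E|Y|^{r+2}<\infty$, statement (b) implies $\E|Y|^p<\infty$ for all $0<p<r+2$.
\end{theorem}

In particular, for such $F$, the limit \eqref{eq:known} holds in total variation for one $h>0$ exactly when $q$ is a Lebesgue point of $dF$. It then holds uniformly in $h\ge0$.

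\section{Parameter Geometry}\label{sec:geometry}

\paragraph{The region of uniformity.}
Suppose that (A1) holds and that $F$ has a positive $C^r$ density on $\R$. For $|z|<1$, \eqref{eq:line} shows that $q(z,h)$ lies between $q(z,0)$ and $m$, and that $h\,|q(z,h)-m|\le2$. Hence \eqref{eq:main} is uniform on
\[
\{(z,h):\ |z|<1,\ h\ge0,\ 1-|z|+h\ge\delta\}
\]
for every $\delta>0$. This is the whole parameter strip except neighbourhoods of the corners $(\pm1,0)$. The corners must be excluded: for $h=0$ and fixed $n$, $P(T_n\le0)$ tends to $0$ as $z\uparrow1$ and to $1$ as $z\downarrow-1$.

\paragraph{Oscillation and efficiency.}
Differentiating $\sigma^2$ along the line \eqref{eq:line} gives
\[
\frac{\partial\sigma^2}{\partial h}=\frac{4\sqrt\Delta}{(2f+h)^2}\,\omega .
\]
The frequency $\lambda\omega$ of the oscillation is thus proportional to the slope of the asymptotic variance. The condition $f\kappa\ne a$ says that this slope is non-zero at $h=0$. Polynomial expansions therefore fail in the window $h\asymp n^{-1/2}$ whenever a small amount of interpolation changes the variance to first order.

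\paragraph{The plug--in estimator.}
\citet{Maanan2025} also consider $\hat z=1-2\tau+h(\bar Y-\hat q_\tau)$, where $\hat q_\tau$ is the sample $\tau$-quantile, and show that $\hat q(\hat z,h)$ is first-order equivalent to $\hat q_\tau$. With this choice the function in \eqref{eq:def} is $2(\hat F(x)-\tau)+h(x-\hat q_\tau)$, which is non-negative exactly when $x\ge\hat q_\tau$. So $\hat q(\hat z,h)=\hat q_\tau$ for every sample, and its expansion is the case $h=0$ of Theorem~\ref{thm:main}.

\section{Illustration of the Theoretical Results}\label{sec:examples}

\paragraph{Gaussian data.}
Take $Y\sim\mathcal N(0,1)$ and $z=0$. Then $q=0$, $Q=0$, $f\kappa=1/(2\pi)$, $a=1/4$ and $\Delta/a=1-2/\pi$. By Theorem~\ref{thm:first}, $\|\Law(T_n)-\varphi\|=O(n^{-1})$ for every fixed $h>0$, and also for $h=0$ with $n$ odd. By Corollary~\ref{cor:clt} and Theorem~\ref{thm:threshold}(a), the distance has exact order $n^{-1/2}$ at $h=h_0/\sqrt n$, for every $h_0>0$. For odd $n$, these intermediate estimators are thus further from normality, in order of magnitude, than both the median and the mean. The threshold in Theorem~\ref{thm:threshold}(c) is $h_0^2>(r-1)/\{\pi(\pi-2)\}$.

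\paragraph{Laplace data.}
For the density $e^{-|x|}/2$, Theorem~\ref{thm:main} applies with every $r$ when $0\notin K$. At $q=0$, (A2) holds for $r=0$ and fails for $r=1$, because of the kink. The estimators $\hat q(0,h)$ satisfy the uniform CLT of Corollary~\ref{cor:clt}. By Theorem~\ref{thm:converse}, for no fixed $h>0$ do they have a one-term polynomial expansion in total variation.

\section{Conclusion}\label{sec:conclusion}

The law of the interpolated quantile estimator has an expansion of every order that is valid along the entire path from a quantile to the mean. Besides polynomials, it contains Gaussian averages of periodic Bernoulli functions, which decay like $e^{-2\pi^2\lambda^2}$ with $\lambda\asymp\sqrt n\,h/(1+h)$.

The smoothness condition is necessary and sufficient. For moments, we have shown that all orders below $r+2$ are necessary, and have not decided the endpoint. Studentised statistics, data-driven choices of $h$, the Huber and bisquare penalties, and regression are not treated here.

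\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}: Uniform Expansion}\label{app:main}

We express the law of $\hat q$ exactly through the joint law of $(n\hat F(x),n\bar Y)$, which does not involve $h$. A local expansion of this joint law then serves for all $h$ at once.

\subsection*{Preliminaries}

In all the appendices we translate the data so that $m=0$, and we put
\[
\eps=n^{-1/2},\qquad \rho=\frac{h}{2f+h}\in[0,1),\qquad N(x)=n\hat F(x).
\]
In this appendix, constants $c,C>0$ and error terms are uniform in $q\in K$ and $h\ge0$.

By (A2), $F(\min K)>0$, and $dF$ is not singular on any right neighbourhood of $\max K$. So there are a compact interval $J$, which contains $K$ in its interior and on which $0<F<1$, and a decomposition
\begin{equation}\label{eq:split}
dF(x)=\beta\,g(x)\,dx+(1-\beta)\,dF^*(x),\qquad0<\beta<1 .
\end{equation}
Here $F^*$ is a distribution function, and $g$ is a bounded probability density whose support is compact and lies strictly on one side of $J$. Generate each $Y_i$ from $g$ with probability $\beta$, and from $F^*$ otherwise. Let $\mathcal E_n$ be the event that at least $r+4$ of the first $n$ observations are generated from $g$. Then $P(\mathcal E_n^c)\le Ce^{-cn}$. For $x\in J$ and $k\in\mathbb Z$, define $p_{n,x}$ by
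\[
p_{n,x}(k,v)\,dv=P\bigl(N(x)=k,\ n\bar Y\in dv,\ \mathcal E_n\bigr).
\]
Lemmas~\ref{lem:local} and~\ref{lem:exact} use only (A1), this construction, and $f>0$.

\subsection*{A Local Expansion for the Count and the Sum}

Let $X_x=(\one\{Y\le x\}-F(x),\,Y)$, with characteristic function $\chi_x$ and covariance matrix $\Sigma_x$. This matrix is continuous in $x$ and positive definite on $J$. For $\vartheta\in\R^2$ put
\[
A(\vartheta)=\sum_{j=1}^r\frac{\eps^j\,\mathrm i^{j+2}}{(j+2)!}\,\mathrm{cum}_{j+2}(\vartheta\cdot X_x),
\]
where $\mathrm{cum}_j$ denotes the $j$th cumulant. Let $e_{n,x}$ be the Edgeworth density of order $r$. Its Fourier transform is $e^{-\vartheta^\top\Sigma_x\vartheta/2}$ times the part of $e^{A}$ of degree at most $r$ in $\eps$.

\begin{lemma}[Mixed local expansion]\label{lem:local}
The density $p_{n,x}(k,v)$ has a version that is jointly continuous in $(x,v)$. With $\xi=\eps\,(k-nF(x),\,v)$,
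\[
\sup_{x\in J,\ k\in\mathbb Z,\ v\in\R}(1+|\xi|)^{r+2}\,\bigl|n\,p_{n,x}(k,v)-e_{n,x}(\xi)\bigr|=o(\eps^r).
\]
\end{lemma}

\begin{proof}
Write $\chi_x=\beta\chi_x^g+(1-\beta)\chi_x^*$ according to \eqref{eq:split}. The indicator is constant on the support of $g$, so $|\chi^g_x(\vartheta)|=|\hat g(\vartheta_2)|$, where $\hat g\in L_2$ is the characteristic function of $g$. The Fourier transform of the law of $(N(x)-nF(x),n\bar Y)$ on $\mathcal E_n$ is
\[
\chi_{n,x}=\sum_{j\ge r+4}\binom nj(\beta\chi_x^g)^j\bigl((1-\beta)\chi_x^*\bigr)^{n-j}.
\]
For a multi-index $\alpha$ with $|\alpha|\le r+2$, Leibniz's rule gives
\begin{equation}\label{eq:leib}
|\partial^\alpha\chi_{n,x}(\vartheta)|\le Cn^{r+2}\sum_{j\ge r+4}\binom nj\beta^j(1-\beta)^{n-j}\,|\hat g(\vartheta_2)|^{j-r-2}.
\end{equation}
This bound is integrable on $[-\pi,\pi]\times\R$. Fourier inversion therefore applies, and dominated convergence gives the joint continuity. After applying inversion to the measures weighted by $\xi^\alpha$, it remains to prove, uniformly in $x\in J$, that
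\begin{equation}\label{eq:fourier}
\int_{\R^2}\Bigl|\one\{|\eps\vartheta_1|\le\pi\}\,\partial^\alpha_\vartheta\bigl[\chi_{n,x}(\eps\vartheta)\bigr]-\partial^\alpha\hat e_{n,x}(\vartheta)\Bigr|\,d\vartheta=o(\eps^r),\qquad|\alpha|\le r+2 .
\end{equation}

Fix a small $\eta>0$. Outside the square $|\eps\vartheta|_\infty\le\eta$, the contribution of $\hat e_{n,x}$ is exponentially small. So is that of $\chi_{n,x}$, as we now check in the unscaled variable. If $|\vartheta_2|\ge\eta$, then $|\hat g(\vartheta_2)|\le\zeta$ for some $\zeta<1$, and \eqref{eq:leib} is at most $Cn^{r+2}|\hat g(\vartheta_2)|^2(1-\beta+\beta\zeta)^n$. On the bounded set $|\vartheta_1|\le\pi$, $|\vartheta_2|\le\eta$, we may replace $\chi_{n,x}$ by $\chi_x^n$, since the derivatives of their difference are at most $Cn^{r+2}P(\mathcal E_n^c)$. If in addition $|\vartheta_1|\ge\eta$, then $|\chi_x(\vartheta)|<1$. This follows from $|\hat g(\vartheta_2)|<1$ when $\vartheta_2\ne0$, and from $0<F(x)<1$ when $\vartheta_2=0$. By compactness in $(x,\vartheta)$, the supremum is below one, so $\partial^\alpha\chi_x^n$ is exponentially small there.

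On the square $|\eps\vartheta|_\infty\le\eta$, write
\[
\chi_x^n(\eps\vartheta)=\exp\bigl\{-\vartheta^\top\Sigma_x\vartheta/2+A(\vartheta)+V(\vartheta)\bigr\}.
\]
By (A1), the derivatives of $\log\chi_x$ up to order $r+2$ are jointly continuous in $x$ and in the argument near the origin. Taylor's formula gives
\[
|\partial^\alpha V(\vartheta)|\le\eps^r\,\iota(\eps|\vartheta|)\,|\vartheta|^{r+2-|\alpha|},
\]
where $\iota$ is bounded, independent of $x$, and tends to $0$ at $0$. For small $\eta$ we also have $|A|+|V|\le\vartheta^\top\Sigma_x\vartheta/4$. Now
\[
e^{A+V}-\sum_{j=0}^r\frac{A^j}{j!}=e^A(e^V-1)+\frac{A^{r+1}}{r!}\int_0^1(1-t)^re^{tA}\,dt ,
\]
and $A$ is a polynomial with coefficients $O(\eps)$. The sum on the left differs from its truncation at degree $r$ in $\eps$ by a polynomial with coefficients $O(\eps^{r+1})$. By Leibniz's rule,
\[
\bigl|\partial_\vartheta^\alpha\bigl[\chi_x^n(\eps\vartheta)-\hat e_{n,x}(\vartheta)\bigr]\bigr|\le C\eps^r\bigl(\eps+\iota(\eps|\vartheta|)\bigr)(1+|\vartheta|)^Ce^{-c|\vartheta|^2}
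\]
on the square. Dominated convergence proves \eqref{eq:fourier}.
\end{proof}

\subsection*{The Exact Law of the Estimator}

We study the pair
\[
\hat s=\sqrt n\,(\hat q-q),\qquad \hat y=(f+h/2)\,(\sqrt n\,\bar Y-\hat s).
\]
With a point $(s,y)\in\R^2$ we associate
\begin{equation}\label{eq:coords}
x=q+\eps s,\qquad u=\rho y-fs,\qquad w=s+\frac{1-\rho}{f}\,y,\qquad \ell=n\tau+\rho\sqrt n\,y .
\end{equation}
The map $(s,y)\mapsto(u,w)$ has determinant $-1$, and its inverse is
\begin{equation}\label{eq:inverse}
s=\rho w-\frac{1-\rho}{f}\,u,\qquad y=u+fw .
\end{equation}
Both maps are bounded uniformly in $h$. Define two measures on $\R$ by
\[
F_n(I)=\sqrt n\,P(Y\in q+\eps I),\qquad
\Lambda=\eps\sum_{y:\ \ell\in\mathbb Z}\delta_y\quad(h>0),\qquad\Lambda=0\quad(h=0).
\]
An interval of length one has $\Lambda$-mass at most $\eps(\rho\sqrt n+1)\le2$.

Put $L(x)=n\tau+\frac{nh}2(\bar Y-x+q)$. By \eqref{eq:def},
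\begin{equation}\label{eq:switch}
\hat q\le x\iff N(x)\ge L(x).
\end{equation}
Hence $N(\hat q-)\le L(\hat q)\le N(\hat q)$. Also $L(\hat q)=n\tau+\rho\sqrt n\,\hat y$. Let $\mathcal A$ be the event $\{N(\hat q-)<L(\hat q)\}$.

\begin{lemma}[Exact joint law]\label{lem:exact}
On the set of $(s,y)$ for which $x$ is interior to $J$,
\begin{align}
P(\hat s\in ds,\ \hat y\in dy,\ \mathcal A\cap\mathcal E_n)&=n\,p_{n-1,x}\bigl(\ell-\langle\ell\rangle,\ \sqrt n\,w-x\bigr)\ \frac{1-\rho}{f}\,F_n(ds)\,dy,\label{eq:partA}\\
P(\hat s\in ds,\ \hat y\in dy,\ \mathcal A^c\cap\mathcal E_n)&=n\,p_{n,x}\bigl(\ell,\ \sqrt n\,w\bigr)\ ds\,\Lambda(dy).\label{eq:partB}
\end{align}
\end{lemma}

\begin{proof}
There are almost surely no ties, so on $\mathcal A$ the estimator equals exactly one observation. By symmetry we take it to be $Y_n$ and multiply by $n$. Condition on $Y_n=x\in J$. This observation is not generated from $g$, so $\mathcal E_n$ coincides with $\mathcal E_{n-1}$. The event $\mathcal A\cap\{\hat q=x\}$ occurs exactly when the number of other observations below $x$ is $\lceil L(x)\rceil-1$. The law of $(\hat q,n\bar Y)$ on $\mathcal A\cap\mathcal E_n$ is therefore
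\[
n\,p_{n-1,x}\bigl(\lceil L\rceil-1,\ v-x\bigr)\,dF(x)\,dv,\qquad L=n\tau+\tfrac h2\bigl(v-n(x-q)\bigr).
\]
Substituting $v=\sqrt n\,w$ gives $L=\ell$ and $dv=\sqrt n\,(1-\rho)f^{-1}dy$. This proves \eqref{eq:partA}.

If $h=0$, then $\mathcal A^c$ is empty. Let $h>0$ and $k\in\mathbb Z$. Put $v_k(x)=n(x-q)+2(k-n\tau)/h$, and let $x_k$ be the solution of $v_k(x_k)=n\bar Y$, that is, of $L(x_k)=k$. The event $\mathcal A^c$ is the disjoint union over $k$ of the events $\{N(x_k-)=k\}$, and on the $k$th of them $\hat q=x_k$. For an interval $(x',x'']$ inside $J$, monotonicity of $N$ places the probability
\[
P\bigl(N(x_k-)\ge j,\ x'<x_k\le x'',\ \mathcal E_n\bigr)
\]
between the two values of $n\int_{x'}^{x''}\sum_{i\ge j}p_{n,x^*}(i,v_k(x))\,dx$ for $x^*=x'$ and $x^*=x''$. Subdivide the interval and use the joint continuity in Lemma~\ref{lem:local}. In the limit, the probability equals the same integral with $x^*=x$. Subtracting the case $j=k+1$ from the case $j=k$ gives the density $n\,p_{n,x}(k,v_k(x))\,dx$. Since $dx=\eps\,ds$, this is \eqref{eq:partB}.
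\end{proof}

\subsection*{Taylor Expansion of the Joint Law}

Let $\mu(x)=\bigl(\int_{-\infty}^xv^j\,dF(v)\bigr)_{0\le j\le r+1}$. The cumulants of $X_x$ up to order $r+2$ are polynomials in $\mu(x)$ and the moments of $Y$. We can therefore write $e_{n,x}(\xi)=e(\xi;\eps,\mu(x))$. The function $e$ is a centred Gaussian density in $\xi$ times a polynomial in $(\xi,\eps)$. Its covariance and coefficients are smooth in $\mu$ on a neighbourhood of $\mu(J)$.

For $\bd=(d_0,d_1,d_2,d_3)\in\R^3\times\R^{r+2}$ with $d_0,d_3$ small, put $\varrho=(1-d_0^2)^{-1/2}$ and
\begin{align*}
G_1(\bd)&=\varrho^2\,e\bigl(\varrho\,(u+d_1,\,w+d_2);\ \varrho\,d_0,\ \mu(q)+d_3\bigr),\\
G_2(\bd)&=e\bigl((u+d_1,\,w+d_2);\ d_0,\ \mu(q)+d_3\bigr).
\end{align*}
With $D=\sqrt n\,(F(x)-\tau)-fs$, let
\begin{equation}\label{eq:d}
\begin{aligned}
\bd^{(1)}&=\bigl(\eps,\ -D+\eps(F(x)-\langle\ell\rangle),\ -\eps x,\ \mu(x)-\mu(q)\bigr),\\
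\bd^{(2)}&=\bigl(\eps,\ -D,\ 0,\ \mu(x)-\mu(q)\bigr).
\end{aligned}
\end{equation}
These choices reflect the identity $\eps(\ell-nF(x))=u-D$, and the sample size $n-1$ in \eqref{eq:partA}.

We work in the strip $|s|\le\delta\sqrt n$, where $\delta>0$ is small and fixed and $n$ is large. By (A2), $|D|/|s|$ and $|\mu(x)-\mu(q)|$ can be made as small as we wish there by the choice of $\delta$. In view of \eqref{eq:inverse}, we may assume that $|d_1|+|d_2|\le\frac12(1+|u|+|w|)$ for both vectors in \eqref{eq:d}. Lemma~\ref{lem:local} then shows that the factors $n\,p$ in \eqref{eq:partA} and \eqref{eq:partB} equal, for $i=1$ and $i=2$ respectively,
\begin{equation}\label{eq:err1}
G_i(\bd^{(i)})+o(\eps^r)\,(1+|s|+|y|)^{-r-2}.
\end{equation}
Moreover, on the segment from $0$ to $\bd^{(i)}$, each $\bd$-derivative of $G_i$ of a given order is bounded by $Ce^{-c(s^2+y^2)}$.

Let $\gamma$ be the $\mathcal N(0,\Sigma_q)$ density at $(u,w)$, regarded as a function of $(s,y)$. Then $G_i(0)=\gamma$, and every $\bd$-derivative of $G_i$ at $0$ is $\gamma$ times a polynomial in $(s,y)$.

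Write the bound in (A2) at radius $\delta'$ as $\delta'^{\,r+1}\varpi(\delta')$, with $\varpi$ non-decreasing and $\varpi(0+)=0$. In $D$, $F(x)-\tau$ and $\mu(x)-\mu(q)$, replace $dF$ between $q$ and $x$ by its polynomial approximation. Each coordinate of $\bd^{(i)}$ becomes a polynomial in $(\eps,\eps\langle\ell\rangle,s)$ that vanishes at $\eps=0$, plus a remainder bounded by $C\eps^r\varpi(\eps|s|)\,|s|^{r+1}$. Taylor's formula of order $r$ in $\bd$ now gives
\begin{equation}\label{eq:err2}
G_i(\bd^{(i)})=\gamma\sum_{j=0}^r\eps^j\,\Pi_{ij}+O\Bigl(\eps^r\bigl(\eps+\varpi(\eps|s|)\bigr)e^{-c(s^2+y^2)}\Bigr).
\end{equation}
Here $\Pi_{i0}=1$, $\Pi_{2j}$ is a polynomial in $(s,y)$, and $\Pi_{1j}$ is a polynomial in $(s,y,\langle\ell\rangle)$ of degree at most $j$ in $\langle\ell\rangle$. The coefficients are bounded and independent of $n$, and for fixed $q$ they are polynomials in $\rho$.

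\subsection*{Integration of the Errors}

For $1\le M\le\delta\sqrt n$, (A2) gives
\begin{equation}\label{eq:Fn}
F_n([-M,M])\le CM,\qquad\int_{-M}^M\bigl|F_n(ds)-f_q(\eps s)\,ds\bigr|\le\eps^rM^{r+1}\varpi(\eps M).
\end{equation}
Sum over dyadic ranges of $|s|$, using the bound on $\Lambda$ and dominated convergence. The error in \eqref{eq:err2} then has integral $o(\eps^r)$ against both $F_n(ds)\,dy$ and $ds\,\Lambda(dy)$. In the same way, replacing $F_n(ds)$ by $f_q(\eps s)\,ds$ in the main term costs $o(\eps^r)$. If $r\ge1$, the weight in \eqref{eq:err1} has bounded integral against both measures, so that error also contributes $o(\eps^r)$.

It remains to consider the outside of the strip. By \eqref{eq:switch}, if $|\hat q-q|>\delta$ and $|\bar Y|\le\delta$, then $\hat F(q+\delta)<\tau$ or $\hat F(q-\delta)\ge\tau$, whatever the value of $h$. By (A2) and Hoeffding's inequality, these events have exponentially small probability, uniformly on $K$. The Marcinkiewicz--Zygmund inequality gives $\E|\bar Y|^{r+2}=O(\eps^{r+2})$. Hence $P(|\hat q-q|>\delta)=O(\eps^{r+2})$. The Gaussian terms have exponentially small mass outside the strip.

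Multiply the first expansion in \eqref{eq:err2} by $f_q(\eps s)/f$ and truncate at order $r$. This gives polynomials $\tilde\Pi_{1j}$ with the same properties as $\Pi_{1j}$. For $r\ge1$ we have proved that, in total variation,
\begin{equation}\label{eq:joint}
\Law(\hat s,\hat y)=\sum_{j=0}^r\eps^j\,\gamma\,\Bigl[(1-\rho)\,\tilde\Pi_{1j}\,ds\,dy+\Pi_{2j}\,ds\,\Lambda(dy)\Bigr]+o(\eps^r).
\end{equation}

The distributional derivative of $y\mapsto b_1(\ell)$ is $\sqrt n\,(\rho\,dy-\Lambda)$, also when $h=0$. For a Schwartz function $H$, this gives the Euler--Maclaurin formula
\begin{equation}\label{eq:EM}
\int H\,d\Lambda=\rho\int H\,dy+\eps\int H'(y)\,b_1(\ell)\,dy .
\end{equation}
If $r=0$, the preceding estimates prove \eqref{eq:joint} on each fixed square. The approximating measures are then non-negative and uniformly tight, and by \eqref{eq:EM} their mass is $1+O(\eps)$. Since $\Law(\hat s,\hat y)$ has mass one, its mass outside a large square is also uniformly small for large $n$. Thus \eqref{eq:joint} holds for $r=0$ as well.

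\subsection*{The Marginal Law}

The matrix $\Sigma_q$ has diagonal entries $a$ and $\Var(Y)$, and off-diagonal entry $-\kappa$. By \eqref{eq:inverse}, under the density $\gamma$ the variable $s$ has variance $\sigma^2$, the covariance of $s$ and $y$ is $\omega\sqrt\Delta$, and the covariance determinant is $\Delta$. So, with $t=s/\sigma$ and $\phi_\sigma(s)=\varphi(t)/\sigma$,
\begin{equation}\label{eq:cond}
\int H(y)\,\gamma\,dy=\phi_\sigma(s)\ \E\,H\bigl(\sqrt\Delta\,(\omega t+Z)/\sigma\bigr)
\end{equation}
for measurable $H$ of polynomial growth. Since $\lambda=\rho\sqrt{n\Delta}/\sigma$, this value of $y$ corresponds to $\ell=n\tau+\lambda(\omega t+Z)$.

Write $\tilde\Pi_{1j}$ as a combination of $1,b_1(\ell),\dots,b_j(\ell)$ with coefficients that are polynomials in $(s,y)$. Integrate \eqref{eq:joint} over $y$, applying \eqref{eq:EM} to the second part and then \eqref{eq:cond}. The term of order $\eps^{r+1}$ produced by \eqref{eq:EM} goes into the error. At order $\eps^j$, the terms without a factor $b_i$ define $P_j$, and the others define $W_{j,n}$. This proves \eqref{eq:main}. All coefficients are bounded, and for fixed $q$ they are continuous in $h\ge0$.

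The bound \eqref{eq:damp} is immediate for $\lambda\le1$. For $\lambda>1$, insert the Fourier series of $b_i$. It converges boundedly almost everywhere, has bounded coefficients, and has no constant term. Then sum over $k\ne0$ the estimate
\[
\bigl|\E[Z^de^{2\pi\mathrm ik\lambda Z}]\bigr|\le C_d\,(1+|k|\lambda)^d\,e^{-2\pi^2k^2\lambda^2}.
\]
This proves \eqref{eq:damp}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:first}: The First Correction}\label{app:first}

\subsection*{The Oscillating Part}

At order $\eps$, the quantity $\langle\ell\rangle=b_1(\ell)+\frac12$ enters the first part of \eqref{eq:joint} only through the coordinate $d_1$ in \eqref{eq:d}. It contributes $-(1-\rho)\,b_1(\ell)\,\partial_u\gamma$. By \eqref{eq:EM}, the second part contributes $b_1(\ell)\,\partial_y\gamma$. Here $\partial_u$ is taken at fixed $w$, and $\partial_s,\partial_y$ refer to the coordinates $(s,y)$. From \eqref{eq:inverse},
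\begin{equation}\label{eq:du}
\partial_u=\partial_y-\frac{1-\rho}{f}\,\partial_s,\qquad\frac{1-\rho}f=\frac{2\sigma}{\sqrt B}.
\end{equation}
The oscillating part of the coefficient of $\eps$ in the expansion of $\Law(\hat s)$ is therefore
\[
\frac{2\sigma}{\sqrt B}\,\partial_s\int\gamma\,b_1(\ell)\,dy+\rho\int\partial_u\gamma\ b_1(\ell)\,dy .
\]
By \eqref{eq:cond}, the first integral equals $\sigma^{-1}\varphi(t)\,\Theta_\lambda(n\tau+\lambda\omega t)$. The second is estimated as in the proof of \eqref{eq:damp}, and $\rho\le C\eps\lambda$. Consequently
\begin{equation}\label{eq:W1}
\Bigl\|\varphi\,W_{1,n}-\frac{2}{\sqrt B}\,\frac{d}{dt}\bigl[\varphi(t)\,\Theta_\lambda(n\tau+\lambda\omega t)\bigr]\Bigr\|\le C\eps\,(1+\lambda)^Ce^{-2\pi^2\lambda^2}.
\end{equation}

\subsection*{The Polynomial Part}

We show that $\varphi P_1=(\varphi Q)'$. Both sides are continuous in $h$, so we may fix $q$ and $h>0$. Fix also $t$, and let $x=q+\eps\sigma t$ and $\Psi(x)=2(F(x)-\tau)+h(x-q)$. In the coordinates $\xi$ of Lemma~\ref{lem:local}, \eqref{eq:switch} reads
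\[
\{T_n\le t\}=\{h\xi_2-2\xi_1\le\sqrt n\,\Psi(x)\}.
\]
Apply the lemma with $r=1$, integrate over $\xi_2$ and sum over $k$. Up to $o(\eps)$, the result is a Riemann sum in $\xi_1$ with mesh $\eps$. Since $h>0$ is fixed, the summand has a second derivative bounded in $L_1$, so the sum differs from the integral by $O(\eps^2)$.

Let $B_x=\Var\psi(x-Y)$. Taking Fourier transforms shows that the image of $e_{n,x}$ under $\xi\mapsto(h\xi_2-2\xi_1)/\sqrt{B_x}$ is the one-term Edgeworth density of the standardised version of $-\psi(x-Y)$. Hence, with $t_n=\sqrt n\,\Psi(x)/\sqrt{B_x}$,
\[
P(T_n\le t)=\Phi(t_n)+\eps\,\frac{\E\,\psi(q-Y)^3}{6B^{3/2}}\,(t_n^2-1)\,\varphi(t_n)+o(\eps).
\]
By (A2), $\sqrt n\,\Psi(x)=t\sqrt B+\eps f'\sigma^2t^2+o(\eps)$. The derivative of $B_x$ at $x=q$ is $4f(1-2\tau)+4hf(m-q)=4fz$. Therefore
\[
t_n=t+\eps\sigma\Bigl(\frac{f'}{2f+h}-\frac{2fz}B\Bigr)t^2+o(\eps),
\]
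and $P(T_n\le t)=\Phi(t)+\eps\,\varphi(t)Q(t)+o(\eps)$. For fixed $h>0$, $W_{1,n}$ is negligible by \eqref{eq:damp}. Comparison with Theorem~\ref{thm:main} gives $\int_{-\infty}^t\varphi P_1=\varphi(t)Q(t)$.

Together with \eqref{eq:W1}, Theorem~\ref{thm:main} with $r=1$ and with $r=2$ now gives the two assertions. \hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}: The Threshold}\label{app:threshold}

Put $H_{\lambda,\omega,x}(t)=\frac d{dt}\bigl[\varphi(t)\,\Theta_\lambda(x+\lambda\omega t)\bigr]$. For $\lambda>0$, this function depends continuously in $L_1$ on $(\lambda,\omega,x)$, and it has period one in $x$.

\paragraph{Part (a).}
Suppose that the lower limit is zero. Pass to a subsequence that attains it and along which $\lambda\to\lambda_0>0$, $\omega\to\omega_0\ne0$ and $n\tau\to x_0$ modulo one. This is possible by \eqref{eq:lambda} and the hypothesis on $f\kappa-a$. Since $B$ is bounded, Theorem~\ref{thm:first} shows that $H_{\lambda_0,\omega_0,x_0}$ is an $L_1$ limit of functions $\varphi U$ with $\deg U\le\max(d,3)$. These functions form a finite-dimensional space, so $H_{\lambda_0,\omega_0,x_0}=\varphi U$ for a polynomial $U$.

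This function has integral zero, so it equals $(\varphi U_1)'$ for a polynomial $U_1$. It follows that $\Theta_{\lambda_0}(x_0+\lambda_0\omega_0t)=U_1(t)$. By \eqref{eq:theta}, the left side is periodic and non-constant, which is a contradiction.

\paragraph{Part (b).}
We first show that
\begin{equation}\label{eq:order}
\|H_{\lambda,\omega,x}\|\asymp\lambda e^{-2\pi^2\lambda^2},
\end{equation}
uniformly for $x\in\R$, $\lambda$ bounded away from $0$, and $|\omega|$ bounded away from $0$ and $\infty$. For bounded $\lambda$, this follows from continuity and positivity of the norm. As $\lambda\to\infty$, \eqref{eq:theta} gives
\[
H_{\lambda,\omega,x}(t)=-2\lambda\omega\,e^{-2\pi^2\lambda^2}\bigl[\varphi(t)\cos\bigl(2\pi(x+\lambda\omega t)\bigr)+o(1)\bigr]
\]
in $L_1$, and the norm of the bracket tends to $2/\pi$. This proves \eqref{eq:order}.

By Theorem~\ref{thm:main}, we must decide when $\|\varphi_n-\varphi_n^0\|=o(\eps^r)$. Along the indices with $\lambda>\log n$, both this norm and $\eps\lambda e^{-2\pi^2\lambda^2}$ are $o(\eps^r)$, by \eqref{eq:damp}. Along the other indices $h_n\to0$, so $B$ and $|\omega|$ are eventually bounded away from $0$ and $\infty$. There \eqref{eq:damp}, \eqref{eq:W1} and \eqref{eq:order} give
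\[
\|\varphi_n-\varphi_n^0\|=\frac{2\eps}{\sqrt B}\,\|H_{\lambda,\omega,n\tau}\|+O\bigl(\eps^2(1+\lambda)^Ce^{-2\pi^2\lambda^2}\bigr)\asymp\eps\lambda e^{-2\pi^2\lambda^2}.
\]
This proves (b).

\paragraph{Part (c).}
Since $B=4a+O(h_n)$, we have $\lambda^2=h_0^2\Delta\log n/(4a)+o(1)$. Thus
\[
\lambda e^{-2\pi^2\lambda^2}\asymp\sqrt{\log n}\ n^{-\pi^2h_0^2\Delta/(2a)},
\]
which is $o(n^{-(r-1)/2})$ exactly when $\pi^2h_0^2\Delta>(r-1)a$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}: Necessity}\label{app:converse}

Theorem~\ref{thm:main} gives (a)$\Rightarrow$(b), and \eqref{eq:damp} gives (b)$\Rightarrow$(c).

\subsection*{Necessity of the Smoothness Condition}

Assume (c), and fix the corresponding $h>0$. Since $F$ is not purely singular and $0<\tau<1$, the decomposition \eqref{eq:split} exists for a small interval $J$ around $q$. Lemmas~\ref{lem:local} and~\ref{lem:exact} therefore apply.

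We restrict all measures and norms to $s\in[-1,1]$. Differentiability of $F$ at $q$ implies that $F_n([-1,1])$ is bounded and that the vectors \eqref{eq:d} tend to $0$ uniformly. So \eqref{eq:err1} and the Gaussian bounds on the derivatives of $G_i$ remain valid. The error in \eqref{eq:err1} has integral $o(\eps^r)$, even for $r=0$, because $s$ is bounded.

We argue by induction on $r$. If $r=0$, let $f^\circ$ be the constant $f$. If $r\ge1$, then (c) also holds at order $r-1$, and we let $f^\circ$ be the polynomial given by (A2) at that order. Put
\[
\nu_n=F_n-f^\circ(\eps s)\,ds,\qquad\Gamma_n(s)=\int_0^sd\nu_n .
\]

\paragraph{The case $r=0$.}
Here $G_i(\bd^{(i)})=\gamma+o(1)\,e^{-cy^2}$. Lemma~\ref{lem:exact} and \eqref{eq:EM} give
\[
\Law(\hat s)=\frac{1-\rho}f\,\phi_\sigma F_n+\rho\,\phi_\sigma\,ds+o(1)=\phi_\sigma\,ds+\frac{1-\rho}{f}\,\phi_\sigma\,\nu_n+o(1).
\]
By (c), $\|\nu_n\|\to0$. This is (A2) along $\delta=n^{-1/2}$. It extends to all $\delta$ because the integral in (A2) is monotone in $\delta$.

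\paragraph{The induction step.}
Let $r\ge1$, so that $\|\nu_n\|=o(\eps^{r-1})$. Let $\bd^{(i)}_\circ=O(\eps)$ be the polynomial vector obtained from \eqref{eq:d} by replacing $dF(v)$ with $f^\circ(v-q)\,dv$ between $q$ and $x$. Then
\[
\bd^{(i)}=\bd^{(i)}_\circ-(0,\Gamma_n(s),0,0)+O(\eps\|\nu_n\|),
\]
and hence
\[
G_i(\bd^{(i)})=G_i(\bd^{(i)}_\circ)-\Gamma_n(s)\,\partial_u\gamma+o(\|\nu_n\|)\,e^{-cy^2}.
\]
Expand $G_i(\bd_\circ^{(i)})$ to order $r$, with error $O(\eps^{r+1})e^{-cy^2}$. Substitute $F_n=f^\circ(\eps s)\,ds+\nu_n$ in Lemma~\ref{lem:exact} and integrate over $y$ as in Appendix~\ref{app:main}. The oscillating terms are exponentially small, since $h>0$ is fixed. By \eqref{eq:du}, the leading terms that are linear in $\nu_n$ add up to
\[
\frac{1-\rho}{f}\,\phi_\sigma\,\nu_n-\Gamma_n\Bigl(\int\partial_u\gamma\,dy\Bigr)ds=\frac{1-\rho}{f}\,d(\phi_\sigma\Gamma_n).
\]
Thus, for polynomials $P_j^\circ$ independent of $n$,
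\[
\Law(\hat s)=\phi_\sigma\Bigl(1+\sum_{j=1}^r\eps^jP_j^\circ\Bigr)ds+\frac{1-\rho}{f}\,d(\phi_\sigma\Gamma_n)+o(\eps^r+\|\nu_n\|).
\]
Comparison with (c) yields polynomials $U_j$, independent of $n$, such that
\begin{equation}\label{eq:compare}
d(\phi_\sigma\Gamma_n)=\phi_\sigma\sum_{j=1}^r\eps^jU_j\,ds+o(\eps^r+\|\nu_n\|).
\end{equation}

Since $\Gamma_n(0)=0$ and $\phi_\sigma$ is smooth and positive on $[-1,1]$, we have $\|d(\phi_\sigma\Gamma_n)\|\asymp\|\nu_n\|$. This is $o(\eps^{r-1})$, so $U_j=0$ for $j<r$. Then \eqref{eq:compare} gives $\|\nu_n\|=O(\eps^r)$. It follows that $\eps^{-r}\Gamma_n$ converges in variation norm to the analytic function
\[
\Gamma(s)=\frac1{\phi_\sigma(s)}\int_0^s\phi_\sigma U_r .
\]
By definition $\Gamma_{4n}(s)=2\Gamma_n(s/2)$, so $\Gamma(s)=2^{r+1}\Gamma(s/2)$. Comparing power series gives $\Gamma(s)=c_0s^{r+1}$ for some real $c_0$. With $f_q(v)=f^\circ(v)+(r+1)c_0v^r$,
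\[
\int_{q-\eps}^{q+\eps}\bigl|dF(x)-f_q(x-q)\,dx\bigr|=\eps\,\|\nu_n-\eps^r\,d\Gamma\|=o(\eps^{r+1}).
\]
Monotonicity in $\delta$ again gives (A2).

\subsection*{Necessity of the Moments}

Assume (b). The coefficients in $\varphi_n$ are bounded, so $\sup_hP(|T_n|>\log n)=o(n^{-r/2})$. From $0\le L(\hat q)\le n$ we get $|\hat q-q-\bar Y|\le2/h$. Also $\sigma^2\to\Var(Y)$ as $h\to\infty$. Letting $h\to\infty$ with $n$ fixed therefore gives
\[
P\bigl(|n\bar Y|>x_n\bigr)=o(n^{-r/2}),\qquad x_n=\sqrt{n\Var(Y)}\,\log n .
\]
Let $\tilde Y_i=Y_i-Y_i'$, where $(Y_i')$ is an independent copy of the sample. For independent symmetric variables, $P(\max_i|\tilde Y_i|>x)\le2P(|\sum_i\tilde Y_i|>x)$ \citep[Section~V.5]{Feller1971}. Hence
\[
1-\bigl(1-P(|\tilde Y_1|>2x_n)\bigr)^n\le4P(|n\bar Y|>x_n)=o(n^{-r/2}),
\]
so that $P(|\tilde Y_1|>2x_n)=o(n^{-(r+2)/2})$. Thus $\tilde Y_1$, and therefore $Y$, has finite moments of every positive order $p<r+2$. \hfill$\square$

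\end{document}
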